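# On recovering a convex set from its complex moments: the exact rate and Bernstein's constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a planar convex body is determined by its complex moments. The bodies range over a class that is open in the Hausdorff metric, with inradius bounded below and with all members inside a fixed disc $|z|\le 1-h$. No smoothness is assumed. We show that the largest Hausdorff distance between two members with equal moments up to order $n$ is asymptotic to $\pi\varkappa\Lambda/(e\,n\ln n)$. Here $\varkappa=0.2801\ldots$ is Bernstein's constant for the approximation of $|x|$, and $\Lambda$ is an explicit conformal characteristic of the class. For moments observed with independent Gaussian errors of level $\sigma$, we find the exact asymptotic minimax risk of estimating the support function in the uniform norm. The rate is $1/(\ln\frac1\sigma\,\ln\ln\frac1\sigma)$. We also obtain the sharp stability modulus of the inverse potential problem on the same classes.

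*Mathematics Subject Classification:* 62C20, 62G20, 31A25, 44A60

*Key words or phrases:* Shape from moments – Convex set – Support function – Exact minimax constant – Inverse potential problem

## 1. Introduction

This paper concerns the recovery of a convex body $G$ in the open unit disc $D$ from its complex moments

$$\mu_m(G)=\iint_G z^m\,dx\,dy,\qquad z=x+iy,\quad m=0,1,\ldots \tag{1}$$

These numbers are the coefficients of the gravitational field of $G$ at infinity. By a theorem of Novikov (1938), two bodies that are star-shaped about a common interior point and have the same moments (1) coincide. Since $\mu_0$ and $\mu_1$ give the centroid, the moments determine a convex body among all convex bodies. Uniqueness fails for general Jordan domains [Sakai (1978)].

Goldenshluger and Spokoiny (2004) formulate the statistical shape-from-moments problem for both the complex moments and the geometric moments $\iint_G x^ky^l$. They estimate the support function of a convex set from geometric or Legendre moments. For geometric moments with noise level $\sigma$, their bound on the mean squared error is of order $(\ln\ln\frac1\sigma/\ln\frac1\sigma)^{1/\alpha}$, where $\alpha\in[1,2]$ depends on the local shape. Their method expands the indicator of a half-plane in ridge polynomials. It does not apply to (1), because these data give only the integrals of harmonic polynomials. We ask what accuracy the complex moments allow, and which convex sets are the hardest to recover from them.

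Exact reconstruction from finitely many complex moments is possible for convex polygons [Milanfar et al. (1995)]. Gerber-Roth, Munnier and Ramdani (2023) give a method for more general domains, together with convergence results. Stability of the equivalent potential problem was studied by Ivanov (1958) and Shashkin (1964). Isakov (1990) gives bounds of the form $|\ln\varepsilon|^{-c}$ for uniformly smooth star-shaped domains. For arbitrary planar convex bodies, Kousholt and Schulte (2021) bound the area of the symmetric difference by $O(1/n)$, using $(n+1)^2$ geometric moments. We know of no published sharp Hausdorff rate for recovering general convex bodies from (1).

We determine both the rate and the constant. On the classes defined in Section 2, moments up to order $n$ leave an uncertainty asymptotic to

$$\frac{\pi\varkappa}{e}\,\frac{\Lambda}{n\ln n},\qquad \frac{\pi\varkappa}{e}\approx0.3238 .$$

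A formula of the same kind gives the minimax risk under Gaussian noise.

The following heuristic explains the answer. Near a smooth boundary point, polynomials of degree $n$ resolve details of length at most about $\Lambda/n$. If the tangent turns through a small angle $\beta$ within one resolution length $\rho$, convexity leaves room for an invisible displacement of size $\varkappa\beta\rho$. But such a corner also attracts harmonic measure, and this improves the resolution to $\rho\approx\Lambda n^{-1-\beta/\pi}$. The product $\beta n^{-\beta/\pi}$ is largest at $\beta=\pi/\ln n$. Accordingly, the least favorable sets that we construct have a rounded corner with interior angle $\pi-\pi/\ln n$.

Section 2 treats exact moments and Section 3 noisy moments. Section 4 gives the application to gravimetry. The proofs are collected in Section 5.

## 2. Reconstruction from exact moments

Write $\tau_G(\theta)=\max_{z\in G}\operatorname{Re}(ze^{-i\theta})$ for the support function. The Hausdorff distance is $d_H(K,L)=\|\tau_K-\tau_L\|_\infty$.

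We call a nonempty class $\mathcal K$ of convex bodies *admissible* if it is open in the Hausdorff metric and, for some $h>0$, each member lies in $\{|z|\le1-h\}$ and contains a disc of radius $h$. Its closure $\overline{\mathcal K}$ is then compact. For example, the convex bodies lying strictly between two given concentric discs compactly contained in $D$ form an admissible class. So does every small open neighborhood of a convex body in $D$.

Let $\Psi_G$ be the conformal map of $\{|w|>1\}$ onto the complement of $G$, normalized by $\Psi_G(w)=(\operatorname{cap}G)w+O(1)$. Put

$$\Lambda_A(G)=\sup_{|w|>1}|\Psi_G'(w)|,\qquad \Lambda_A(\mathcal K)=\sup_{G\in\mathcal K}\Lambda_A(G).$$

*Bernstein's constant* is

$$\varkappa=\inf_f\ \sup_{x\in\mathbb R}\big||x|-f(x)\big|, \tag{2}$$

where $f$ runs over the entire functions of exponential type at most 1. Bernstein proved that $\varkappa=\lim nE_n>0$, where $E_n$ is the error of best approximation of $|x|$ on $[-1,1]$ by polynomials of degree $n$ [see Lubinsky (2007)]. Its value is $0.2801\ldots$ [Varga and Carpenter (1985)].

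Define

$$\Delta_n^A(\mathcal K)=\sup\{d_H(K,L):\ K,L\in\mathcal K,\ \mu_m(K)=\mu_m(L)\text{ for }0\le m\le n\}.$$

**Theorem 1.** *For every admissible class $\mathcal K$,*

$$\lim_{n\to\infty}(n\ln n)\,\Delta_n^A(\mathcal K)=\frac{\pi\varkappa}{e}\,\Lambda_A(\mathcal K).$$

*The same limit holds for $\Delta_n^A(\overline{\mathcal K})$.*

We show in Section 5.1 that $\Lambda_A$ is continuous. Applying the theorem to shrinking neighborhoods therefore identifies $\pi\varkappa\Lambda_A(G)/e$ as the local constant at each convex body $G\subset D$.

*Examples.* 1. For a disc, $\Lambda_A$ is the radius. For an ellipse it is the major semi-axis, and the supremum is reached at the ends of the minor axis.

2. For a square of side $s$, we have $\Psi_G'(w)=(\operatorname{cap}G)(1-w^{-4})^{1/2}$ after a rotation. Hence $\Lambda_A=\sqrt2\operatorname{cap}G\approx0.8346\,s$. The supremum is reached at the midpoints of the sides, and $\Psi_G'$ vanishes at the vertices.

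Theorem 1 shows that complex moments give a slower rate than geometric moments. Indeed, suppose that $K,L\in\mathcal K$ have equal geometric moments up to degree $2k$, and that $\tau_K(0)-\tau_L(0)=\delta>0$. Integrate the square of the $k$-th Chebyshev polynomial of the interval $[-1,\tau_L(0)]$ over both sets. This classical argument gives $c\delta^2e^{ck\sqrt\delta}\le\pi$, so that $\delta=O(k^{-2}\ln^2k)$.

## 3. Reconstruction from noisy moments

Suppose now that we observe

$$y_m=\mu_m(G)+\sigma\varepsilon_m,\qquad m=0,1,\ldots, \tag{3}$$

where the real and imaginary parts of the $\varepsilon_m$ are independent standard Gaussian variables.

The position of $G$ in $D$ now affects the constant. Let $V_G$ be harmonic in $D\setminus G$, equal to $0$ on $\partial G$ and to $1$ on $\partial D$. For $\xi$ on the unit circle $\mathbb T$, let $a_G(\xi)$ be the radial derivative of $V_G\circ\Psi_G$ at $\xi$. Put

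$$\Lambda_B(G)=\sup_{\xi\in\mathbb T}\frac{|\Psi_G'(\xi)|}{a_G(\xi)},\qquad\Lambda_B(\mathcal K)=\sup_{G\in\mathcal K}\Lambda_B(G),$$

where $|\Psi_G'(\xi)|$ is the radial limit. For smooth $G$ this says that $\Lambda_B(G)=1/\min_{\partial G}|\nabla V_G|$. For the disc $|z|\le R$ it equals $R\ln(1/R)$.

We begin with a deterministic statement. Let

$$\Delta_n^B(\mathcal K)=\sup\{d_H(K,L):\ K,L\in\mathcal K,\ |\mu_m(K)-\mu_m(L)|\le e^{-n}\text{ for all }m\}.$$

**Theorem 2.** *For every admissible class $\mathcal K$,*

$$\lim_{n\to\infty}(n\ln n)\,\Delta_n^B(\mathcal K)=\frac{\pi\varkappa}{e}\,\Lambda_B(\mathcal K).$$

*The same limit holds for $\Delta_n^B(\overline{\mathcal K})$.*

To estimate $\tau_G$ we use the midrange rule of optimal recovery; see Donoho (1994) for the link between optimal recovery and minimax estimation. Put $N=\ln(1/\sigma)$ and

$$\mathcal F=\{K\in\overline{\mathcal K}:\ |y_m-\mu_m(K)|\le\sigma N\text{ for }m\le N^2\}.$$

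Define

$$\hat\tau(\theta)=\tfrac12\Big[\max_{K\in\mathcal F}\tau_K(\theta)+\min_{K\in\mathcal F}\tau_K(\theta)\Big],$$

and set $\hat\tau=0$ if $\mathcal F$ is empty. Let

$$r_\sigma=\frac{\pi\varkappa}{2e}\,\frac{\Lambda_B(\mathcal K)}{\ln\frac1\sigma\,\ln\ln\frac1\sigma}.$$

**Theorem 3.** *If $\mathcal K$ is admissible, then as $\sigma\to0$,*

$$\sup_{G\in\mathcal K}\mathbb E\|\hat\tau-\tau_G\|_\infty^2\le(1+o(1))\,r_\sigma^2 .$$

Neither the rate nor the constant can be improved.

**Theorem 4.** *If $\mathcal K$ is admissible, then as $\sigma\to0$,*

$$\inf_{\tilde\tau}\sup_{G\in\mathcal K}\mathbb E\|\tilde\tau-\tau_G\|_\infty^2\ge(1-o(1))\,r_\sigma^2,$$

*where the infimum is over all estimators based on (3). If $\mathcal K$ is also invariant under rotations about the origin, the same bound holds for the loss $|\tilde\tau(\theta)-\tau_G(\theta)|^2$ at any fixed $\theta$.*

On a rotation-invariant class, estimating the whole support function is thus asymptotically no harder than estimating one of its values.

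## 4. Application to gravimetry

The logarithmic potential of $G$ is $U_G(z)=\iint_G\ln|z-\zeta|\,dA(\zeta)$, where $dA$ is area measure. In the planar inverse problem of gravimetry, $G$ is to be found from the field $\nabla U_G$ on $\partial D$.

**Corollary 1.** *If $\mathcal K$ is admissible, then as $\varepsilon\to0$,*

$$\sup\Big\{d_H(K,L):\ K,L\in\mathcal K,\ \max_{\partial D}|\nabla U_K-\nabla U_L|\le\varepsilon\Big\}\sim\frac{\pi\varkappa}{e}\,\frac{\Lambda_B(\mathcal K)}{\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon}.$$

*Remarks.* 1. The pairs constructed for the lower bounds have $C^2$ boundaries with positive curvature. Smoothness without a uniform bound on the curvature therefore changes none of the results.

2. We make no claim about the computational cost of $\hat\tau$, and $\hat\tau$ need not be a support function. If a set estimator is required, any measurably chosen member of $\mathcal F$ has root mean squared Hausdorff error at most $(2+o(1))r_\sigma$, by the proof of Theorem 3.

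## 5. Proofs

We prove Theorems 1 and 2 together, and call their settings A and B. Two bodies are *$n$-close* if they satisfy the moment constraint in the definition of $\Delta_n^A$ or $\Delta_n^B$, respectively. We write $\Lambda$ for $\Lambda_A$ or $\Lambda_B$. The positive constants $c,C$ do not depend on $n$, which is always large. The disc with center $p$ and radius $r$ is $B(p,r)$.

### 5.1. Auxiliary results

Let $M\subset\{|z|\le1-h\}$ be a convex body containing a disc of radius $h$. Write $\Psi=\Psi_M$. Let $\Phi$ map $D$ conformally onto the interior of $M$, sending $0$ to the center of that disc. We use two standard facts [see Pommerenke (1992)].

First, the curves $\partial M$ are uniform quasicircles. Hence $\Psi$, $\Phi$ and their inverses are Hölder continuous up to the boundary on bounded sets, with exponent $\gamma\in(0,1)$ and constants uniform in $M$.

Second, the Schwarz–Christoffel formula extends to convex bodies by approximation:

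$$\log\Psi'(w)=\ln\operatorname{cap}M+\frac1\pi\int_{\mathbb T}\log(1-\xi/w)\,d\vartheta(\xi). \tag{4}$$

The positive measure $\vartheta$ has mass $2\pi$. It assigns to an arc the angle through which the tangent turns along the image of that arc. Likewise,
$$\log\Phi'(w)=\log\Phi'(0)-\frac1\pi\int_{\mathbb T}\log(1-w/\xi)\,d\tilde\vartheta(\xi),$$
where $\tilde\vartheta$ is the turning measure pulled back by $\Phi$. In particular, $|\Psi'|\le4$. The radial limits of $|\Psi'|$ exist everywhere and are given by the real part of (4). We also note that

$$|1-\xi'/(r\xi)|\asymp(1-1/r)+|\xi-\xi'|,\qquad r\ge1,\quad \xi,\xi'\in\mathbb T. \tag{5}$$

In setting A let $\Omega=\mathbb C\setminus M$, $V=\ln|\Psi^{-1}|$ and $a\equiv1$. In setting B let $\Omega=D\setminus M$, $V=V_M$ and $a=a_M$. Extend $V$ by zero on $M$. Reflection in $\mathbb T$ and the maximum principle give, uniformly in $M$,

$$V(\Psi(r\xi))=a(\xi)(r-1)+O((r-1)^2),\qquad V(\Psi(w))\ge c\ln|w|,\qquad a\asymp1. \tag{6}$$

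In both settings $\Lambda(M)=\sup_{\mathbb T}|\Psi'|/a$.

If $M\to G$, then $\Psi$ converges uniformly on bounded sets and $a$ converges uniformly. By (4), $\vartheta$ converges weakly. Since $\ln|1-\xi/w|$ is jointly upper semicontinuous, $\Lambda$ is upper semicontinuous. It is also lower semicontinuous, because $\ln\Lambda$ is the supremum over $|w|>1$ of $\ln|\Psi'(w)|$ minus the Poisson integral of $\ln a$ at $w$. Thus $\Lambda$ is continuous.

**Lemma 1.** *Let $M_n$ be bodies as above, $p_n=\Psi_n(\xi_n)\in\partial M_n$, and $w_n=(1+1/n)\xi_n$. Let $i\mathbf t_n$ be an outer unit normal at $p_n$. Suppose that $|\Psi_n'(w_n)|\to q>0$, that $a_n(\xi_n)\to a_*$, and that $\vartheta_n\{|\xi-\xi_n|\le T/n\}\to0$ for every $T$. Then*

$$\frac{n}{\mathbf t_n}\big[\Psi_n(\xi_ne^{-i\zeta/n})-p_n\big]\to q\zeta,\qquad nV_n(p_n+\mathbf t_n\zeta/n)\to\frac{a_*}{q}\max(\operatorname{Im}\zeta,0).$$

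*The limits are locally uniform on $\operatorname{Im}\zeta\ge0$ and on $\operatorname{Im}\zeta\ne0$, respectively.*

*Proof.* For $\zeta$ in a compact subset of the open upper half-plane, (4) gives

$$|\log\Psi_n'(\xi_ne^{-i\zeta/n})-\log\Psi_n'(w_n)|\le C\int\frac{d\vartheta_n(\xi)}{1+n|\xi-\xi_n|}\to0 .$$

Since $|\Psi_n'|\le4$, integration gives the first limit with some unit numbers $\mathbf t_n'$ in place of $\mathbf t_n$. The convex sets $n(M_n-p_n)/\mathbf t_n'$ contain sectors at $0$ of fixed opening and growing radius. They therefore converge to the lower half-plane, and so $\mathbf t_n'/\mathbf t_n\to1$. The second limit follows from the first and (6). □

The next lemma is the dual form of (2). It is an inequality of Bohr–Favard type for functions with a spectral gap. Below, $\|\phi''\|$ denotes total variation.

**Lemma 2.** *Let $\lambda>0$.*

*(i) Let $\phi$ be bounded and continuous, with $\phi''$ a finite measure. If $\int\phi f=0$ whenever $\hat f\in C_c^\infty(-\lambda,\lambda)$, then $|\phi(0)|\le\varkappa\|\phi''\|/(2\lambda)$.*

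*(ii) For $0<\varkappa'<\varkappa$ there is a real Schwartz function $\phi$ with $\hat\phi=0$ near $[-\lambda,\lambda]$, $\|\phi''\|=2$ and $\phi(0)\ge\varkappa'/\lambda$.*

*Proof.* (i) Let $f$ be entire of type $\lambda'<\lambda$, with $E=|x|-f$ bounded on $\mathbb R$. Choose $\chi$ with $\hat\chi\in C_c^\infty(-\lambda,\lambda)$ and $\hat\chi=1$ near $[-\lambda',\lambda']$. Then $f*\chi=f$ and $\phi*\chi=0$. The function $\psi=\frac12E*\phi''$ satisfies $\psi*\chi=0$, and hence

$$\psi''=\tfrac12(E-E*\chi)''*\phi''=\phi''-\chi*\phi''=\phi''.$$

So $\psi-\phi$ is affine and is annihilated by convolution with $\chi$. It is therefore zero, and $|\phi(0)|\le\frac12\|E\|_\infty\|\phi''\|$. Take the infimum over $f$ and let $\lambda'\uparrow\lambda$.

(ii) By scaling we may take $\lambda=1$. Let $\mathcal S_0$ be the space of real Schwartz functions whose transforms vanish near $[-1,1]$. If the claim fails, then $2|\phi(0)|\le\varkappa'\|\phi''\|$ on $\mathcal S_0$. The Hahn–Banach theorem gives $E$ with $\|E\|_\infty\le\varkappa'$ and
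$$\int E\phi''=2\phi(0)=\int|x|\phi''\qquad(\phi\in\mathcal S_0).$$
Thus $|x|-E$ has spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem it is entire of type at most 1, which contradicts (2). □

The last lemma adapts Novikov's uniqueness argument to unbounded sets.

**Lemma 3.** *Let $f_1,f_2$ be concave Lipschitz functions on $\mathbb R$ with bounded difference. Suppose that a bounded function $u$ satisfies $\Delta u=\mathbf 1_{y\le f_1(x)}-\mathbf 1_{y\le f_2(x)}$ and vanishes where $y>\max(f_1,f_2)$. Then $f_1=f_2$.*

*Proof.* Let $\chi_T=\chi(\cdot/T)$, where $\chi\ge0$ is a smooth cutoff equal to 1 near $0$. If $f_1$ is affine, then $f_1-f_2$ is constant. Testing the equation with $\chi_T$ gives $T|f_1-f_2|\le C$, so the constant is zero. Assume from now on that $f_1$ is not affine.

The function $w=u_y$ is bounded and continuous. It satisfies $\Delta w=\nu_{f_2}-\nu_{f_1}$, where $\nu_f$ is the image of $dx$ on the graph of $f$. We use Kato's inequality in the form

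$$\Delta|w|\ge-|\Delta w|\ \text{ everywhere},\qquad\Delta|w|\ge|\Delta w|\ \text{ on }\{w=0\}.$$

To verify it, write locally $w=w_1-w_2$, where $w_1,w_2$ are continuous and subharmonic with mutually singular Laplacians. Letting $t\downarrow0$ in $\max(w_1+t,w_2)$ shows that $\Delta\max(w_1,w_2)\ge\mathbf 1_{w_1\ge w_2}\Delta w_1$. The same holds with the indices exchanged. Both inequalities now follow from $|w|=2\max(w_1,w_2)-w_1-w_2$.

Since $w=0$ on the upper graph, we obtain

$$\Delta|w|\ge\nu_{\max(f_1,f_2)}-\nu_{\min(f_1,f_2)}. \tag{7}$$

Both subgraphs lie in an open sector of half-angle $\omega<\pi/2$ that contains the downward direction. Choose a Euclidean complex coordinate $\zeta$ in which the sector is $|\arg\zeta|<\omega$. The downward direction is then $e^{i\alpha}$ with $|\alpha|<\omega$. Fix $s>0$ with $(1+s)\omega<\pi/2$, and put $Q=\operatorname{Re}(e^{-i\alpha}\zeta^{-s})$. In the sector, $Q$ is positive and harmonic, and $Q_y=s\operatorname{Re}\zeta^{-1-s}>0$.

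Let $S$ be the region between the graphs. Testing (7) with $Q\chi_T$ gives

$$\iint_S\partial_y(Q\chi_T)\le\iint|w|\,\Delta(Q\chi_T)=O(T^{-s}).$$

The area of $S\cap B(0,T)$ is $O(T)$, so the left side is $\iint_S\chi_TQ_y+O(T^{-s})$. Hence $S$ has zero area. □

### 5.2. Proof of Theorems 1 and 2: upper bound

Take $n$-close pairs $K,L\in\overline{\mathcal K}$ along a sequence $n\to\infty$, and put $\delta=d_H(K,L)$. We pass to subsequences freely, and may assume that

$$\delta\,n\ln n\to x_*\in(0,\infty].$$

By compactness and Novikov's theorem, $K$ and $L$ converge to the same body $G\in\overline{\mathcal K}$. In particular $\delta\to0$. It suffices to show that $x_*\le\pi\varkappa\Lambda(G)/e$.

Let $M$ be the convex hull of $K\cup L$. The notation of Section 5.1 refers to $M$. Exchanging $K$ and $L$ if necessary, choose $\theta$ with $\tau_K(\theta)-\tau_L(\theta)=\delta$. Let $p=\Psi(\xi_p)\in\partial M$ be a support point of $K$ in this direction. The point of $L$ nearest to $p$ is then $p-\delta e^{i\theta}$.

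For $z\in M$ put $d(z)=\operatorname{dist}(z,\partial M)$. Comparison of support functions shows that $\{d\ge\delta\}\subset K\cap L$. The level curves of $d$ are convex, so the coarea formula gives

$$|(K\triangle L)\cap B(z,r)|\le2\pi\delta r\qquad\text{for all }z,\ r. \tag{8}$$

Put $u=(U_K-U_L)/2\pi$, so that $\Delta u=\mathbf 1_K-\mathbf 1_L$.

*Step 1: the potential outside $M$.* The function

$$F(z)=4\pi u_z=\iint\frac{(\mathbf 1_K-\mathbf 1_L)(\zeta)}{z-\zeta}\,dA(\zeta)$$

is analytic outside $M$. For $|z|\ge1$ it equals $\sum d_mz^{-m-1}$, where $d_m=\mu_m(K)-\mu_m(L)$. By (8), $|F'(z)|\le C\delta/\operatorname{dist}(z,M)$. Koebe's theorem then shows that $H=(F\circ\Psi)'$ satisfies

$$|H(w)|\le C\delta/(|w|-1).$$

In setting A, $H=O(w^{-n-3})$ at infinity, and $u$ and $F$ vanish there. In setting B we have $|d_m|\le\min\{e^{-n},\pi(1-h)^m\}$, so $|u|+|F|+|F'|\le Cn^2e^{-n}$ on $\partial D$.

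Put $n'=n-3\ln n$ and note that $\delta\ge n^{-2}$. In both settings, the maximum principle for $\ln|H|+n'V\circ\Psi$ gives

$$|H(w)|\le C\delta n\,e^{-n'V(\Psi(w))},\qquad|w|\ge1+1/n,\quad\Psi(w)\in\Omega. \tag{9}$$

As in Dzyadyk's theory of polynomial approximation, we measure the local resolution by

$$\rho(\xi)=n^{-1}|\Psi'((1+1/n)\xi)|,\qquad cn^{-3}\le\rho(\xi)\le4/n .$$

Let $s=n\ln r$. Integrate $H$ along the ray from $r\xi$ to infinity in setting A, and to the first preimage of $\partial D$ in setting B. By (6) and the two bounds on $H$,

$$|F(\Psi(r\xi))|\le C\delta e^{-cs}\ln(2+1/s).$$

By (4) and (5), $|\Psi'(r\xi)|\le C(1+s)^2n\rho(\xi)$. A second integration along the ray yields

$$|u(\Psi(r\xi))|\le C\delta\rho(\xi),\qquad\Psi(r\xi)\in\overline\Omega. \tag{10}$$

*Step 2: the potential near $p$.* Put $\epsilon=(\delta+1/n)^{\gamma/2}$ and $R=c(\delta+1/n)^{1/2}$. If $c$ is small, each point of $B(p,R)\setminus\operatorname{int}M$ has the form $\Psi(r\xi)$ with $|\xi-\xi_p|\le\epsilon/2$. Note that $\epsilon\to0$, while $n\epsilon$, $nR$ and $R/\delta$ tend to infinity. Define

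$$J=\{\xi\in\mathbb T:|\xi-\xi_p|\le\epsilon\},\qquad\beta=\vartheta(J),\qquad\bar\rho=\sup_{|\xi-\xi_p|\le\epsilon/2}\rho(\xi).$$

Formula (4) gives

$$\bar\rho\le Cn^{-1}\epsilon^{\beta/\pi}. \tag{11}$$

In $M$, split $u$ into a Green potential and a harmonic function. The function $d$ is concave, and $|\nabla d|=1$ almost everywhere. Hence the Laplacian of $\frac12[\delta^2-(\delta-d)_+^2]$ is at most $-\mathbf 1_{d<\delta}$. By comparison, the Green potential is at most $\delta^2/2$ in absolute value.

By (10), the harmonic part is bounded by $C\delta\bar\rho$ on $\partial M\cap B(p,R)$, and by $C\delta/n$ on the rest of $\partial M$. Comparison with a half-disc bounds the harmonic measure of the rest, seen from $z$, by $C|z-p|/R$. Together with (10), this gives

$$|u(z)|\le C\delta\Big(\delta+\bar\rho+\frac{|z-p|}{nR}\Big),\qquad z\in B(p,R). \tag{12}$$

*Step 3: the angle $\beta$ tends to zero.* Suppose that $\beta\ge c$ along a subsequence. Then $\bar\rho=o(\delta)$ by (11). Indeed, this is clear when $\delta\ge1/n$. Otherwise $\bar\rho\le Cn^{-1-c}$, while $\delta\ge c/(n\ln n)$.

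The sets $(K-p)/\delta$ and $(L-p)/\delta$ converge locally to closed convex sets at Hausdorff distance 1. Both $K$ and $L$ contain a fixed disc. Take the limiting direction from $p$ to its center as the downward direction. The two limits are then subgraphs of distinct concave Lipschitz functions with bounded difference.

By (12) and interior estimates, $\delta^{-2}u(p+\delta\zeta)$ converges to a bounded solution of the equation in Lemma 3. By (10), the limit vanishes on an open half-plane. It is harmonic in the connected region above both graphs, so it vanishes throughout that region. This contradicts Lemma 3. Hence $\beta\to0$.

*Step 4: the angle $\beta$ is of order $1/\ln n$.* Use Euclidean coordinates with origin $p$ and with $e^{i\theta}$ pointing upward. In the square $|x|,|y|\le R/2$, the bodies $M,K,L$ are subgraphs of concave functions $f_M,f_K,f_L$. These satisfy

$$|f_M'|\le2\beta,\qquad f_M-2\delta\le f_K,f_L\le f_M,\qquad f_K(0)=f_M(0)=0,\qquad f_L\le f_L(0)=-\delta .$$

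Let $\ell=\min(\delta/\beta,R/4)$, so that $\ell/\delta\to\infty$. We have $f_K(\pm\ell)\ge-4\delta$. By concavity, $f_K-f_L\ge\delta/2$ for $|x|\le\ell/8$. Testing $\Delta u$ with a nonnegative bump on $B(p,\ell/8)$ gives $\sup_{B(p,\ell)}|u|\ge c\delta\ell$.

Comparison with (12) shows that $\ell\le C\bar\rho\le C/n$. Thus $\ell=\delta/\beta$ and $\delta=o(1/n)$. By (11),

$$\frac c{\ln n}\le n\delta\le C\beta n\bar\rho\le C\beta n^{-c\beta}.$$

It follows that

$$\beta\asymp n\delta\asymp1/\ln n,\qquad\bar\rho\asymp1/n. \tag{13}$$

In particular, $x_*$ is finite.

For $|\xi-\xi_p|\le\epsilon/2$, formulas (4) and (5) give $|\ln(\rho(\xi)/\rho(\xi_p))|\le C\beta\ln n+C\le C$. The two terms come from $J$ and from its complement. We may therefore assume that

$$n\rho(\xi_p)\to q>0,\qquad\xi_p\to\xi_*,\qquad a(\xi_p)\to a_*.$$

Lemma 1 now applies at $p$. Put $\lambda=a_*/q$.

*Step 5: the constant.* By (13) and concavity, the functions $f_K(x/n)/\delta$, $f_L(x/n)/\delta$ and $f_M(x/n)/\delta$ converge locally uniformly. Their limits $g_K,g_L,g_M$ are concave and have bounded differences, and $g_M$ is Lipschitz. All three therefore have the same total change of slope,

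$$b=g_M'(-\infty)-g_M'(+\infty).$$

The function $\phi=g_K-g_L$ is bounded, with $\phi(0)=1$ and $\|\phi''\|\le2b$.

Consider $u_n(\zeta)=nu(\zeta/n)/\delta$. These functions are locally bounded by (12). By (8), their Laplacians have mass at most $2\pi r$ in each disc of radius $r$, so they are locally equicontinuous. Their limit $u_\infty$ is continuous, and it is bounded by (12). Its Laplacian is the measure $\phi(x)dx$ on the real axis.

On each side of the axis, $u_\infty$ is the Poisson integral of its trace. It is therefore even in $\operatorname{Im}\zeta$, and its gradient tends to zero as $|\operatorname{Im}\zeta|\to\infty$. By (9) and Lemma 1, its second derivatives are $O(e^{-\lambda\operatorname{Im}\zeta})$ for large $\operatorname{Im}\zeta$. Integrating twice, we find a constant $c_0$ such that

$$|u_\infty(\zeta)-c_0|\le Ce^{-\lambda|\operatorname{Im}\zeta|},\qquad\zeta\in\mathbb C.$$

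If $\hat f\in C_c^\infty(-\lambda,\lambda)$, then $f$ is entire and $|f|+|f'|\le C(1+|\zeta|)^{-3}e^{\lambda|\operatorname{Im}\zeta|}$. Testing $\Delta(u_\infty-c_0)$ with $f$ times an expanding cutoff gives $\int\phi f=0$. Lemma 2(i) yields

$$1\le\varkappa b\,q/a_*. \tag{14}$$

Let $0<b'<b$. For a large fixed $T$ and all large $n$, the tangent of $\partial M$ turns through at least $b'n\delta$ over $|x|\le T/n$. By Lemma 1, the preimage of this arc lies within $CT/n$ of $\xi_p$. Its contribution to the real part of (4) at $w=(1+1/n)\xi_p$ is at most

$$\pi^{-1}b'n\delta\ln(CT/n)\to-b'x_*/\pi .$$

The mass of this arc tends to zero, so the rest of $\vartheta$ still converges weakly to $\vartheta_G$. Upper semicontinuity of the kernel gives

$$q\le e^{-b'x_*/\pi}|\Psi_G'(\xi_*)|\le e^{-b'x_*/\pi}a_*\Lambda(G).$$

Let $b'\uparrow b$ and use (14). We obtain

$$x_*\le\varkappa\Lambda(G)\,bx_*e^{-bx_*/\pi}\le\frac{\pi\varkappa}e\Lambda(G).\qquad\square$$

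### 5.3. Proof of Theorems 1 and 2: lower bound

Smooth bodies of positive curvature are dense, and $\Lambda$ is continuous. It therefore suffices to fix such a body $G\in\mathcal K$, together with $\eta\in(0,1)$ and $\varkappa'\in(0,\varkappa)$, and to construct $n$-close convex bodies $K_\pm\to G$ with

$$d_H(K_+,K_-)\ge(1-\eta-o(1))\,\frac{\pi\varkappa'\Lambda(G)}{e\,n\ln n}. \tag{15}$$

Constants may now depend on $G$, $\eta$ and $\varkappa'$. Put $\lambda=e/\Lambda(G)$ and take $\phi$ from Lemma 2(ii). Define

$$\beta=\frac\pi{\ln n},\qquad k(y)=\frac{1-\eta}2|\phi''(y)|+\frac\eta6(1+|y|)^{-4/3},$$

so that $\int k=1$.

*Step 1: inserting a rounded corner.* Choose $\xi_*$ at which the supremum $\Lambda(G)$ is attained, and let $p=\Psi_G(\xi_*)$. Take an interior point $o$ on the normal at $p$, and write $p-o=r_0\mathbf n$ with $|\mathbf n|=1$. For $x\in I=[-\pi r_0,\pi r_0]$, with the endpoints identified, put

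$$Z(x,s)=o+\frac{r_0^2\,\mathbf n\,e^{ix/r_0}}{v(x)+s}.$$

Here $v$ is chosen so that $Z(\cdot,0)$ traces $\partial G$. Thus $v(0)=r_0$ and $v'(0)=0$. The Jacobian of $Z$ has absolute value $j=r_0^3(v+s)^{-3}$.

Let $G[\psi]$ be the body bounded by the curve $Z(x,\psi(x))$. With $g=v+\psi$, its turning measure is

$$\frac{r_0g}{g^2+r_0^2g'^2}\,(g''+g/r_0^2)\,dx. \tag{16}$$

The body is convex if $g''+g/r_0^2\ge0$. For $g=v$ this expression is bounded below by a positive constant.

Let $\omega_n$ be the periodic function of mean zero whose second derivative is $\beta nk(nx)$ minus its mean over $I$. Then $\|\omega_n\|_{C^1}=O(\beta)$. The bodies $G_n=G[\omega_n]$ are convex and converge to $G$. Put $z(x)=Z(x,\omega_n(x))$ and $p_n=z(0)=\Psi_n(\xi_n)$. The notation of Section 5.1 now refers to $G_n$.

The density (16) of $G_n$ is at most $C(1+\beta nk(nx))$. Its integral against $|\ln|x-x'||$ is at most $C(1+\beta\ln n)\le C$, uniformly in $x'$. By the Hölder continuity of $\Psi_n$ and $\Phi_n$, the logarithmic potentials in both Schwarz–Christoffel formulas are therefore bounded. Hence

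$$|\Psi_n'|\asymp1,\qquad|\Phi_n'|\asymp1. \tag{17}$$

Split $\vartheta_n$ into the part coming from $\beta nk(nx)$ and a remainder. The remainder has uniformly bounded density and converges weakly to $\vartheta_G$, so its potential converges uniformly.

For the first part, take $w_n=(1+1/n)\xi_n$. By (17), the kernel in (4) has real part $\ln(|x|+1/n)+O(1)$. The first factor in (16) tends to 1 as $x\to0$ and $n\to\infty$. This part therefore contributes $-(1+o(1))\beta\ln n/\pi\to-1$ to $\ln|\Psi_n'(w_n)|$. Since $\xi_n\to\xi_*$, Lemma 1 applies at $p_n$ with

$$q=|\Psi_G'(\xi_*)|/e,\qquad a_*/q=\lambda. \tag{18}$$

*Step 2: a weighted Bernstein inequality.* Let $W(x)=(1+n|x|)^{-2}$, and let $\|\cdot\|_s$ be the norm of $L^s(I,nW\,dx)$. Let $\mathcal P$ be the real vector space of polynomials $f=\sum c_mz^m$ with $c_0$ real, of degree at most $n$ in setting A and at most $n^2$ in setting B. Give it the norm

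$$\|f\|=\|\operatorname{Re}f(z(\cdot))\|_{3/2}+e^{-n}\sum|c_m|,$$

where the second term is omitted in setting A.

Put $z_0=\Phi_n((1-1/n)\Phi_n^{-1}(p_n))$ and $\tilde f=f-i\operatorname{Im}f(z_0)$. Define

$$f^*(x)=\sup_{B(z(x),1/n)}\big(|\tilde f|+|f'|/n\big).$$

We claim that, for $\|f\|\le1$,

$$\|f^*\|_{3/2}\le C,\qquad|\tilde f(z)|\le C(1+n|z-p_n|)^2e^{nV_n(z)}\quad(z\in D). \tag{19}$$

By (17), the harmonic measure of $G_n$ at $z_0$ is comparable to $nW\,dx$. The M. Riesz theorem on conjugate functions therefore gives $\|\tilde f(z(\cdot))\|_{3/2}\le C$.

The function $S=|\tilde f|^{3/2}$ is subharmonic, so $S\circ\Phi_n$ is at most the Poisson integral of its boundary values. The function $Se^{-3nV_n/2}$ is subharmonic in $\Omega$. It is bounded at infinity in setting A, and at most $C$ on $\partial D$ in setting B. Its composition with $\Psi_n$ is thus at most $C$ plus the exterior Poisson integral of its values on $\mathbb T$.

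In either conformal coordinate, $nW$ is comparable to a Poisson kernel $P_{1-1/n}$. Moreover, $P_{1-1/n}*P_r\le CP_{1-1/n}$ when $1-r=O(1/n)$. So the integrals of $S$ against $nW$ are uniformly bounded on the images of all circles within $O(1/n)$ of $\mathbb T$. The first bound in (19) follows by integrating the inequality

$$f^*(x)^{3/2}\le Cn^2\iint_{B(z(x),2/n)}S.$$

That bound implies $|\tilde f(z(x))|\le C(1+n|x|)^{4/3}$. The second bound in (19) now follows from the maximum principle. In $G_n$ we apply it to $\tilde f/(n(z-z_1))^2$, where $z_1=p_n+i\mathbf t_n/n$. In $\Omega$ we apply it to $\ln|\tilde f|-nV_n-2\ln|n(z-z_0)|$.

*Step 3: the moment map.* For $\psi\in C^2(I)$ put

$$\psi^\#(x)=\sup_{|x'-x|\le1/n}\big(|\psi|+|\psi'|/n+|\psi''|/n^2\big)(x'),\qquad\|\psi\|_X=\|\psi^\#/W\|_3 .$$

Integration over an interval of length $1/n$ gives the pointwise bound

$$|\psi|+|\psi'|/n+|\psi''|/n^2\le C\|\psi\|_X(1+n|x|)^{-4/3}. \tag{20}$$

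Let $\varphi_f(x,s)$ be the value of $j\cdot\operatorname{Re}(f\circ Z)$ at $(x,\omega_n(x)+s)$. Define linear functionals on $\mathcal P$ by

$$\mathcal M(\psi)f=n\operatorname{Re}\Big[\iint_{G_n}f-\iint_{G[\omega_n+\psi]}f\Big]=n\int_I\int_0^{\psi(x)}\varphi_f(x,s)\,ds\,dx,$$

$$(\mathcal L\psi)f=n\int_I\psi(x)\varphi_f(x,0)\,dx.$$

Within distance $c/n$ of $(x,0)$, the gradient of $\varphi_f$ is at most $Cnf^*(x)$. If $\|\psi\|_X$ and $\|\tilde\psi\|_X$ are $O(\beta/n)$, then (19), (20) and Hölder's inequality give, in the dual norm,

$$\|\mathcal M(\psi)-\mathcal M(\tilde\psi)-\mathcal L(\psi-\tilde\psi)\|\le C\beta\|\psi-\tilde\psi\|_X. \tag{21}$$

For a complex sequence $t=(t_m)$, put $(\mathcal Et)f=e^{-n}\operatorname{Re}\sum t_mc_m$. In setting A we allow only $t=0$. We claim that every functional $T$ on $\mathcal P$ can be written as

$$T=\mathcal L\psi+\mathcal Et,\qquad\|\psi\|_X+\sup|t_m|\le C\|T\|. \tag{22}$$

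By finite-dimensional separation, it suffices to find, for each $f$ with $\|f\|=1$, a pair of norm at most $C$ with $(\mathcal L\psi+\mathcal Et)f\ge1/2$.

Write $Y(x)=\operatorname{Re}f(z(x))$ and set

$$\psi_1=\frac{W\,\operatorname{sign}(Y)\,|Y|^{1/2}}{j(x,\omega_n(x))\,\|Y\|_{3/2}^{1/2}}.$$

In setting B choose $|t_m|\le1$ with $t_mc_m=|c_m|$. Then $\|\psi_1/W\|_3\le C$ and $(\mathcal L\psi_1+\mathcal Et)f=1$.

Let $\psi$ be a mollification of $\psi_1$ at scale $\epsilon_0/n$. Transferring the mollifier to $\varphi_f(\cdot,0)$ gives

$$|\mathcal L(\psi-\psi_1)f|\le C\epsilon_0\|\psi_1/W\|_3\|f^*\|_{3/2}\le1/2$$

for a small fixed $\epsilon_0$. Also $\psi^\#(x)\le Cn\int_{|x'-x|\le2/n}|\psi_1|$, so $\|\psi\|_X\le C$. This proves (22).

*Step 4: matching the moments.* Fix a smooth cutoff $0\le\chi\le1$, supported inside $I$ and equal to 1 near $0$. Put

$$\psi_0(x)=\frac{(1-\eta)\beta}{2n}\,\phi(nx)\chi(x).$$

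Then $\|\psi_0\|_X\le C\beta/n$. We claim that

$$\|\mathcal L\psi_0\|=o(\beta/n). \tag{23}$$

Take any sequence $f_n\in\mathcal P$ with $\|f_n\|\le1$. By (18), (19) and Lemma 1, a subsequence of $\tilde f_n(p_n+\mathbf t_n\zeta/n)$ converges locally uniformly to an entire function $f_\infty$ satisfying

$$|f_\infty(\zeta)|\le C(1+|\zeta|)^2e^{\lambda|\operatorname{Im}\zeta|}.$$

The spectrum of $f_\infty$ therefore lies in $[-\lambda,\lambda]$. We have $n(z(y/n)-p_n)/\mathbf t_n\to-y$, and $j\to1$ at these points. Dominated convergence gives

$$\frac n\beta(\mathcal L\psi_0)f_n\to\frac{1-\eta}2\operatorname{Re}\int\phi(y)f_\infty(-y)\,dy=0.$$

This proves (23). By (21), also $\|\mathcal M(\pm\psi_0)\|=o(\beta/n)$.

We remove this residual by the iteration of Graves (1950). Start from $(\psi,t)=(\pm\psi_0,0)$. At each step subtract the pair that (22) provides for $T=\mathcal M(\psi)+\mathcal Et$. By (21), each step multiplies the norm of the residual by at most $C\beta\le1/2$. The corrections have total norm $o(\beta/n)$, so (21) remains applicable throughout. In the limit,

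$$\mathcal M(\pm\psi_0+\psi_\pm)+\mathcal Et^\pm=0,\qquad\|\psi_\pm\|_X+\sup|t_m^\pm|=o(\beta/n).$$

Put $K_\pm=G[\omega_n\pm\psi_0+\psi_\pm]$. In setting A, both bodies have the same moments as $G_n$ up to order $n$. In setting B, their moments differ by $o(e^{-n})$ up to order $n^2$, and by at most $\pi(1-h)^{n^2}$ beyond it. In both settings they are $n$-close.

By (20), the corresponding functions $g$ satisfy

$$g''+g/r_0^2\ge c-O(\beta)+\beta n\Big(\frac\eta6-o(1)\Big)(1+n|x|)^{-4/3}>0.$$

So $K_\pm$ are convex. They converge to $G$, and hence eventually belong to $\mathcal K$.

On the ray from $o$ through $p$, their boundary points are at distance $(1+o(1))2\psi_0(0)$. The normals at these points tend to $\mathbf n$. Therefore

$$d_H(K_+,K_-)\ge(1-o(1))\frac{(1-\eta)\beta\varkappa'}{\lambda n},$$

which is (15). □

### 5.4. Proof of Theorem 3

The probability that $G\notin\mathcal F$ is at most $(N^2+1)e^{-N^2/2}=o(r_\sigma^2)$, and the loss is always at most 4.

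For small $\sigma$, the moments of any two members of $\mathcal F$ differ by at most $2\sigma N$. For $m\le N^2$ this holds by definition, and for $m>N^2$ it follows from the bound $\pi(1-h)^m$. The two members are thus $n$-close in setting B with $n=\lfloor N-\ln(2N)\rfloor$. When $G\in\mathcal F$, Theorem 2 gives

$$\|\hat\tau-\tau_G\|_\infty\le\tfrac12\Delta_n^B(\overline{\mathcal K})=(1+o(1))r_\sigma.\qquad\square$$

### 5.5. Proof of Theorem 4

Let $n=\lceil N+\ln N\rceil$. By Theorem 2, there are $n$-close bodies $K,L\in\mathcal K$ and a direction $\theta$ with

$$|\tau_K(\theta)-\tau_L(\theta)|\ge(2-o(1))r_\sigma .$$

Let $Q_K,Q_L$ be the corresponding laws of the data (3). Their Kullback–Leibler divergence is

$$\frac1{2\sigma^2}\sum_m|\mu_m(K)-\mu_m(L)|^2\le\frac{Cne^{-2n}}{\sigma^2}\to0.$$

Hence $\int\min(dQ_K,dQ_L)\to1$. For any estimator, the average of its two squared-error risks at $\theta$ is at least

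$$\tfrac14|\tau_K(\theta)-\tau_L(\theta)|^2\int\min(dQ_K,dQ_L)\ge(1-o(1))r_\sigma^2 .$$

A rotation about the origin multiplies each moment by a number of modulus one. If $\mathcal K$ is rotation invariant, we can therefore move $\theta$ to any prescribed direction. □

### 5.6. Proof of Corollary 1

Let $d_m=\mu_m(K)-\mu_m(L)$. On $\partial D$ we have $|\nabla U_K-\nabla U_L|=|\sum d_mz^{-m-1}|$. If this is at most $\varepsilon$, then $|d_m|\le\varepsilon$ for every $m$. Conversely, for $n$-close bodies in setting B it is at most $Cne^{-n}$.

Apply Theorem 2 with $n=\lfloor\ln\frac1\varepsilon\rfloor$ for the upper bound, and with $n=\lceil\ln\frac1\varepsilon+2\ln\ln\frac1\varepsilon\rceil$ for the lower bound. □
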